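\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\pinit}{p_{\textrm{init}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Price of Anarchy of Clock Auctions with Identical Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how inefficient the equilibria of a multi-round clock auction for $m$ identical items can be, when demands cannot increase and bidders may react to everything announced between rounds. Bidders have subadditive valuations, private budgets and arbitrarily correlated types. We assume that they never bid for a quantity at a total price above its value or their budget. If the clock starts at zero and exit prices prevent unsold items, the worst ratio of optimal to equilibrium liquid welfare, over all numbers of bidders, is exactly $H_m=1+\frac12+\dots+\frac1m$. With $n$ bidders it is $(1+o(1))\ln\min(n,m)$, even under complete information. The threats behind both lower bounds can be made credible on a clock without exit prices when individual demands are disclosed. For $L$ parallel clocks with separate eligibility, valuations additive across clocks and no budgets, the ratio is exactly $LH_m$.
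\end{abstract}
\maketitle

\section{Introduction}
\subsection{Context}
In a clock auction, a unit price rises from round to round and bidders answer with quantities, until demand no longer exceeds supply. An \emph{eligibility rule} forbids a bidder to increase their demand, and some information on the demands is announced after each round. France sold eleven blocks of 5G spectrum in this way in 2020~\cite{arcep}. With decreasing marginal values and a small increment, the outcome is nearly efficient if everybody follows \emph{Straightforward Bidding} (SB), that is, asks for their preferred quantity at the current price~\cite{milgrom}.

Bidders have good reasons not to do so. Zeroual, Akian, Bechler, Chardy and Gaubert~\cite{source} compute the best response to SB opponents in a model of the French auction, and show that it never bids above SB. Under a stochastic monotonicity assumption, they also show that its expected gain can only improve when the opponents bid below SB. They leave two directions open: the equilibria of the auction, and auctions of higher dimension. Their companion paper~\cite{companion} treats several categories of items, still against SB opponents. We study the welfare of the auction when \emph{all} bidders are strategic.

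The economic literature describes particular equilibria. Demand reduction is a general source of inefficiency under uniform pricing~\cite{acprw}. Under complete information, ascending auctions can end at once at a low price~\cite{ausubel_schwartz,grimm}. Riedel and Wolfstetter~\cite{riedel} show that iterated dominance selects such an outcome, with the efficient allocation, if that allocation serves every bidder and increments are small. Under incomplete information, threats of retaliation sustain collusive divisions of the market~\cite{brusco,ewk}. These results do not bound the welfare lost over all equilibria.

The \emph{price of anarchy} measures this loss~\cite{survey}. For the sealed-bid uniform price auction it is at most $3.1462$, for independent submodular bidders who do not overbid~\cite{dkmst}; see~\cite{kroll} for bidders with budgets. Multi-round formats can be much worse, since a deviation is observed and can be punished. Sequential item auctions may lose a factor linear in the number of items~\cite{pst,fls}, although two buyers of identical items who do not overbid retain a constant fraction of the optimum~\cite{alv}. For ascending auctions, the guarantees of Bousquet, Cai, Hunkenschr\"oder and Vetta~\cite{bchv} assume truthful bidding, and these authors mention the price of anarchy of the combinatorial clock auction as a further question. To our knowledge, no bound was known for the multi-unit clock auction with history-dependent strategies, even with a single category of items.

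\subsection{Contribution}
We consider subadditive bidders who are \emph{prudent}: they never bid for a quantity at a total price above its value or their budget. This is a weak form of the usual no-overbidding assumption. In our main model the clock starts at zero, and exit prices ensure that all items are sold.

Our main result is that the price of anarchy, over all numbers of players, is exactly $H_m$ (\Cref{upper,exact}). The upper bound holds for every joint distribution of types, price increment and disclosure policy. The lower bound needs only linear valuations and the announcement of the total demand. With $n$ players, the price of anarchy is $(1+o(1))\ln\min(n,m)$, and this growth already occurs under complete information (\Cref{players,complete}). Without any announcement our auction is the sealed-bid uniform price auction. Hence announcing the total demand is enough to turn the constant of~\cite{dkmst} into a logarithm. Both lower bounds survive sequential rationality on a clock without exit prices, when individual demands are disclosed (\Cref{credible}).

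The upper bound rests on the fact that the eligibility rule makes threats perishable. A player who refuses to give up an item can only be punished with the demand that the others have not yet given up. We follow the value of the best allocation that is still compatible with the eligibility rule. Each decrease of this potential is paid for by a deviation in which one player follows the equilibrium and then freezes their demand. Deviations that imitate equilibrium play up to a chosen moment come from the analysis of sequential auctions~\cite{bayes_seq,composable}. The new ingredient is the potential, which accounts for all threats at once.

The paper proceeds as follows. \Cref{model} defines the auction. \Cref{guarantees} proves the upper bounds, and \Cref{worst} the lower bounds. \Cref{variants} treats the exact rules of~\cite{source}, under which unsold items cause an additional and unavoidable loss. It also shows that $L$ parallel clocks with separate eligibility have price of anarchy $LH_m$, for valuations additive across clocks and no budgets. The longer auxiliary proofs are in \Cref{appendix}.

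\section{The clock auction}\label{model}
\subsection{Auction mechanism}
There are $n$ players and $m$ identical items. A player may acquire at most $c\leq m$ items, and we suppose $nc>m$. The clock prices are $p_t=t\Delta P$, with $\Delta P>0$. Player $i$ starts with $c$ live \emph{claims} $(i,1),\dots,(i,c)$, where $(i,k)$ is their request for a $k$-th item. Round $t\geq1$ runs as follows.
\begin{enumerate}
\item The players simultaneously choose their \emph{demands}. A player who demands $k$ retains the claims $(i,1),\dots,(i,k)$, which must be live. They withdraw their other live claims, and give each of them an \emph{exit price} in $[p_{t-1},p_t)$, non-increasing in the index of the claim.
\item The withdrawals are executed one at a time, by increasing exit price. Ties are broken by the number of the player, then by decreasing index.
\item As soon as only $m$ claims are live, the auction closes and pending withdrawals are void. Player $i$ receives one item per live claim, $x_i$ in total, and pays $x_iP$, where $P$ is the last executed exit price.
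\item If the auction has not closed, the auctioneer makes an announcement and opens round $t+1$.
\end{enumerate}
A withdrawn claim cannot be revived: this is the eligibility rule. Exit prices are the intra-round bids of Ausubel and Cramton~\cite{ausubel_cramton}. We also consider the \emph{plain clock}, in which players only choose quantities and every exit price of round $t$ is $p_{t-1}$. We set $\varepsilon=0$ for the clock with exit prices, and $\varepsilon=\Delta P$ for the plain clock.

The announcement may be any function of the withdrawals executed so far. \emph{Aggregate disclosure} reveals the total demand, as in~\cite{source}. \emph{Full disclosure} reveals every demand, as the French regulator did in its daily reports~\cite{arcep}.

\subsection{Valuations and prudent bidding}
Each player $i$ privately observes a type $\omega_i$. It specifies a valuation $v_i:\{0,\dots,c\}\to\mathbb{R}_+$ and a budget $B_i\in[0,+\infty]$, and it may contain further signals and a random seed. The joint distribution of the types is arbitrary, with $\E[v_i(c)]<\infty$. The utility of player $i$ is $v_i(x_i)-x_iP$, or $-\infty$ if the payment exceeds $B_i$. A strategy maps the type and the past observations to bids. Mixed and correlated equilibria are covered through the types.

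\begin{assumption}\label{subadd}
Every $v_i$ is non-decreasing and subadditive, with $v_i(0)=0$.
\end{assumption}

This assumption is in force throughout. It includes the concave valuations of~\cite{source}. The function $w_i=\min(v_i,B_i)$ satisfies it as well. We measure efficiency by the \emph{liquid welfare}~\cite{liquid}, which is the usual welfare when there are no budgets:
\[
W=\sum_i w_i(x_i),\qquad \OPT=\max\Big\{\sum_i w_i(y_i) : 0\leq y_i\leq c,\ \sum_i y_i\leq m\Big\}.
\]

\begin{definition}
A strategy of player $i$ is \emph{prudent} if, for every $k$, it never retains the claim $(i,k)$ in a round with $kp_t>w_i(k)$, and never gives it an exit price $e$ with $ke>w_i(k)$. A \emph{prudent equilibrium} is a profile of prudent strategies in which, for almost every type, no player can increase their conditional expected utility with another prudent strategy.
\end{definition}

Every Bayes--Nash equilibrium in prudent strategies is a prudent equilibrium. For concave valuations without budgets, any strategy that bids no more than SB is prudent. Some restriction of this kind is necessary even for one item, since a player of negligible value could otherwise deter the others by threatening to bid forever. On the plain clock with finitely many types, prudent bids define a finite game, so prudent equilibria exist.

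For the clock with exit prices and $c=m$, we write $\PoA(n,m)$ for the supremum of $\E[\OPT]/\E[W]$ over all increments, disclosure policies, type distributions and prudent equilibria.

\section{Guarantees}\label{guarantees}
\subsection{Charging the claims}
Let
\[
a_i(k)=\min_{1\leq j\leq k}\frac{w_i(j)}{j}.
\]
The \emph{weight} $b_i(k)$ of the claim $(i,k)$ is $a_i(k)$ on the clock with exit prices. On the plain clock, it is $a_i(k)$ rounded down to a multiple of $\Delta P$. Thus $a_i(k)-\varepsilon\leq b_i(k)\leq a_i(k)$. Since claims are withdrawn from the top, a prudent player never retains or withdraws a claim at a price above its weight.

The next lemma, proved in \Cref{appendix}, is the only place where subadditivity is used.

\begin{lemma}\label{cover}
For $1\leq K\leq c$ and $0\leq y\leq c$,
\[
w_i(y)\leq (K-1)\,a_i(K)+\sum_{k=1}^{y}a_i(\max(k,K)).
\]
In particular, $w_i(y)\leq\sum_{k=1}^y a_i(k)$.
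\end{lemma}

For a set $A$ of more than $m$ claims, let $\theta(A)$ be the $(m+1)$-th largest weight in $A$. It bounds the price that any future punishment can reach.

\begin{lemma}\label{price}
Suppose that all players are prudent, and let $A$ be the set of live claims at some moment before the closing. Then $P\leq\theta(A)$. Moreover, every player respects their budget and has non-negative utility.
\end{lemma}
\begin{proof}
Just before the last withdrawal, $m+1$ claims are live, and they all belong to $A$. Each of them is either retained at the clock price, which exceeds $P$, or has an exit price at least $P$. So each has weight at least $P$, and $P\leq\theta(A)$. If $x_i\geq1$, we also get $x_iP\leq x_ib_i(x_i)\leq w_i(x_i)$.
\end{proof}

Fix a prudent equilibrium $(\sigma_i)$. If $k>x_i$, let $A_{ik}$ be the set of live claims just before the withdrawal of $(i,k)$ is executed. We define the \emph{charge} of a claim by
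\[
C_{ik}=\begin{cases} b_i(k)&\text{if } k\leq x_i,\\ \big(b_i(k)-\theta(A_{ik})\big)^+&\text{if } k>x_i.\end{cases}
\]

\begin{lemma}\label{freeze}
For every claim $(i,k)$, we have $k\,\E[C_{ik}]\leq\E[w_i(x_i)]$.
\end{lemma}
\begin{proof}
Consider the following deviation. Player $i$ follows $\sigma_i$ until the round in which $\sigma_i$ withdraws $(i,k)$, say at the exit price $e\leq b_i(k)$. In that round, they treat the claims of index above $k$ as $\sigma_i$ prescribes. They retain the claims $(i,1),\dots,(i,k)$ as long as $p_t\leq b_i(k)$, and then withdraw them all at the exit price $b_i(k)$. This strategy is admissible and prudent. It uses only the information of player $i$.

Fix the types and compare the two runs. The withdrawals that precede that of $(i,k)$ in the equilibrium run are unchanged, and no modified withdrawal comes before them. There are two cases.
\begin{enumerate}
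\item If $x_i\geq k$, the auction closes before the modification matters, and the outcome is the same.
\item If $x_i<k$, the deviating run also passes through the live set $A_{ik}$. By \Cref{price}, it closes at a price at most $\theta:=\theta(A_{ik})$, whatever the opponents do in response. If $b_i(k)>\theta$, the exit price $b_i(k)$ is never reached, so player $i$ obtains exactly $k$ items and earns at least $v_i(k)-k\theta$. Otherwise they earn at least $0$.
\end{enumerate}
Let $F=\{x_i<k,\ b_i(k)>\theta\}$. The equilibrium utility is at most $v_i(x_i)$ and the deviation is not profitable. Cancelling the first case, we obtain
\[
\E\big[(v_i(k)-k\theta)\mathbf{1}_F\mid\omega_i\big]\leq\E\big[v_i(x_i)\mathbf{1}_{x_i<k}\mid\omega_i\big].
\]
Multiply by $\lambda=w_i(k)/v_i(k)\leq1$, which depends only on $\omega_i$ (take $\lambda=1$ if $v_i(k)=0$). On $F$, we have $\lambda(v_i(k)-k\theta)\geq w_i(k)-k\theta\geq kC_{ik}$. If $x_i<k$, then $\lambda v_i(x_i)$ is at most $v_i(x_i)$ and at most $w_i(k)\leq B_i$, hence at most $w_i(x_i)$. Therefore
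\[
k\,\E[C_{ik}\mathbf{1}_{x_i<k}]\leq\E[w_i(x_i)\mathbf{1}_{x_i<k}].
\]
On $\{x_i\geq k\}$, we have directly $kC_{ik}\leq w_i(k)\leq w_i(x_i)$.
\end{proof}

\subsection{Dependence on the number of items}
\begin{theorem}\label{upper}
For every type distribution, price increment and disclosure policy, every prudent equilibrium satisfies
\[
\E[\OPT]\leq H_c\,\E[W]+m\varepsilon .
\]
\end{theorem}
\begin{proof}
Let $\Phi(A)$ be the sum of the $m$ largest weights in $A$, and let $A_0$ be the set of all claims. An optimal allocation uses at most $m$ claims, so \Cref{cover} gives $\Phi(A_0)\geq\OPT-m\varepsilon$.

If $|A|>m$, removing a claim of weight $b$ from $A$ lowers $\Phi$ by exactly $(b-\theta(A))^+$. Each executed withdrawal thus lowers $\Phi$ by its charge. At the closing, $\Phi$ is the sum of the charges of the $m$ surviving claims. Hence, for every type profile,
\[
\Phi(A_0)=\sum_{i=1}^n\sum_{k=1}^c C_{ik}.
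\]
By \Cref{freeze}, the expectation of this sum is at most $\sum_i\sum_k\E[w_i(x_i)]/k=H_c\,\E[W]$.
\end{proof}

\begin{remark}
The proof does not use the constancy of the increment when exit prices are allowed. For eleven items the factor is $H_{11}\approx3.02$, and a cap of five items per player lowers it to $H_5\approx2.28$.
\end{remark}

\subsection{Dependence on the number of players}
The guarantee can also be expressed through the ratio $\rho=nc/m$ of initial eligibility to supply. Note that $1<\rho\leq n$.

\begin{theorem}\label{players}
For every type distribution, price increment and disclosure policy, every prudent equilibrium satisfies
\[
\E[\OPT]\leq\big(\ln\rho+\ln(2+\ln\rho)+9\big)\E[W]+3m\varepsilon .
\]
\end{theorem}
\begin{proof}
Let $\alpha=1/(2+\ln\rho)$ and $K=\lfloor\alpha m/n\rfloor$. If $K=0$, then $c<\rho/\alpha$, so $H_c\leq1+\ln(\rho/\alpha)$ and \Cref{upper} suffices. Suppose $K\geq1$. Then $K<c$ and $K\geq\alpha m/(2n)$, so
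\begin{equation}\label{range}
H_c-H_K\leq\ln(c/K)\leq1+\ln(\rho/\alpha).
\end{equation}

Call a claim \emph{upper} if its index exceeds $K$, and let $m'=m-nK$. Let $\Phi'(A)$ be the sum of the $m'$ largest weights of upper claims in $A$. For $|A|>m$, let $\theta'(A)$ be the $(m'+1)$-th largest such weight. Among the $m+1$ heaviest claims of $A$, at least $m'+1$ are upper, so $\theta'(A)\geq\theta(A)$. The withdrawal of an upper claim therefore lowers $\Phi'$ by at most its charge, and other withdrawals leave $\Phi'$ unchanged. This gives $\Phi'(A_0)\leq\sum_i\sum_{k>K}C_{ik}$, and by \Cref{freeze},
\begin{equation}\label{upperclaims}
\E[\Phi'(A_0)]\leq(H_c-H_K)\,\E[W].
\end{equation}

Let $(y_i)$ be an optimal allocation. It uses at most $m$ upper claims, whose total weight is at most $(m/m')\Phi'(A_0)$. By \Cref{cover},
\[
\OPT\leq\sum_i\Big(2Ka_i(K)+\sum_{K<k\leq y_i}a_i(k)\Big)\leq2K\sum_ib_i(K)+\frac{m}{m'}\Phi'(A_0)+3m\varepsilon .
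\]
Moreover, $b_i(K)\leq C_{iK}+\theta(A_0)$ and $\theta(A_0)\leq\theta'(A_0)\leq\Phi'(A_0)/m'$. Hence
\[
\OPT\leq2K\sum_iC_{iK}+\frac{m+2nK}{m-nK}\,\Phi'(A_0)+3m\varepsilon .
\]
The fraction is at most $\frac{1+2\alpha}{1-\alpha}=1+\frac{3}{1+\ln\rho}$. By \Cref{freeze}, \eqref{range} and \eqref{upperclaims}, the factor in front of $\E[W]$ is at most
\[
2+\Big(1+\frac{3}{1+\ln\rho}\Big)\big(1+\ln\rho+\ln(2+\ln\rho)\big).
\]
We conclude using $\ln(2+\ln\rho)\leq1+\ln\rho$.
\end{proof}

\section{Worst-case models}\label{worst}
In this section $c=m$, there are no budgets, and valuations are linear: $v_i(k)=z_ik$, where the \emph{unit value} $z_i$ is a multiple of $\Delta P$. The trigger equilibria constructed below work on both clocks, under aggregate or full disclosure. They resist all deviations, prudent or not.

\subsection{Trigger strategies}
A player \emph{holds} if they keep their demand as long as $p_t\leq z_i$, and then withdraw everything at the exit price $z_i$. This is SB restricted by eligibility, up to tie-breaking.

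A \emph{schedule} assigns to each player a non-increasing sequence of prudent demands for the rounds $1,\dots,R$. It does not depend on the types, and its total exceeds $m$ in every round. In the associated \emph{trigger profile}, the players follow the schedule, with the lowest possible exit prices, as long as the announced total demands agree with it. After the first disagreement, or after round $R$, they hold.

Consider a deviation of player $i$ from this profile. Its \emph{departure round} is the first round in which the demand of $i$ differs from the schedule, or round $R$ if there is none. Earlier changes of exit prices have no effect. Until then the bids of the opponents do not depend on their types, so the departure round depends only on $\omega_i$.

\begin{lemma}\label{block}
Let $k$ be the demand of the deviating player $i$ in the departure round. Suppose that, in this round, the opponents are scheduled to retain at least $m$ claims of unit value at least $z$. Then player $i$ earns at most $k(z_i-z)^+$.
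\end{lemma}
\begin{proof}
The opponents hold from the next round on, so these $m$ claims are not withdrawn below the price $z$. If the auction closes in the departure round, or at a price below $z$, they take all the items. Otherwise player $i$ obtains at most $k$ items, at a price at least $z$.
\end{proof}

\subsection{Correlated case}
To match \Cref{upper}, we need \Cref{freeze} to be tight for all $k$ simultaneously. Set $\pi_y=\frac{1}{y(y+1)}$ for $1\leq y<m$ and $\pi_m=\frac1m$, so that
\[
\sum_{y=k}^m\pi_y=\frac1k,\qquad\sum_{y=1}^my\pi_y=H_m .
\]

\begin{lemma}\label{partition}
There is a random partition of the integer $m$ whose number $N_y$ of parts of size $y$ satisfies $\E[N_y]=m\pi_y/H_m$ for every $y$.
\end{lemma}

This follows from a fractional form of the perfect packing theorem of Coffman et al.~\cite{coffman}. A direct proof is given in \Cref{appendix}.

\begin{theorem}\label{exact}
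For every $m\geq1$ and $\delta>0$, there are a number of players, an increment, a distribution of linear valuations and a prudent equilibrium such that $\E[\OPT]\geq(H_m-\delta)\,\E[W]$. Consequently,
\[
\sup_n\PoA(n,m)=H_m .
\]
\end{theorem}
\begin{proof}
Fix an integer $T\geq m$. The schedule consists of $\overline T=T+m$ \emph{stages} of two rounds each, so $R=2\overline T$. Take $1/\Delta P$ to be an integer such that $\eta:=(R+1)\Delta P<1$.

\emph{Players and schedule.}
\begin{itemize}
\item There are $R+3$ \emph{anchors}, of unit value $\eta$. They always demand $m$.
\item For each $g\in\{1,\dots,\overline T\}$, a \emph{guard} $g$ demands $m$ at first, and drops to $0$ in the second round of stage $g$.
\item For each $s\in\{2,\dots,T+m\}$, there is a group of $m$ \emph{buyers}. In both rounds of stage $r$, each of them demands $q_s(r)=\min(m,\max(1,s-r))$. We set $q_s(0)=m$.
\end{itemize}
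A guard or a buyer is either \emph{high}, with unit value $1$, or \emph{low}, with unit value $R\Delta P$. Each knows only their own value.

\emph{Distribution of the types.} One of $Z=T+2(m-1)$ scenarios is drawn uniformly. It determines a stage $\tau$, and the high guards are the guards $g\leq\tau$.
\begin{itemize}
\item There is an \emph{ordinary} scenario for each $\tau\in\{1,\dots,T\}$. A partition is drawn as in \Cref{partition}. For each $y$, exactly $N_y$ buyers of group $\tau+y$, chosen uniformly, are high. All other buyers are low.
\item There is an \emph{exceptional} scenario for each of the $2(m-1)$ groups $s$ with $s\leq m$ or $s\geq T+2$. In it, $\tau=\overline T$ and the high buyers are exactly those of group $s$.
\end{itemize}
In every scenario, the high buyers demand exactly $m$ in total during stage $\tau$. For a given buyer of group $s$, and $1\leq y\leq m$ with $1\leq s-y\leq T$,
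\begin{equation}\label{law}
\Prob(\text{the buyer is high and }\tau=s-y)=\frac{\pi_y}{ZH_m}.
\end{equation}
Every buyer is high with probability at least $1/(ZH_m)$. This follows by summing~\eqref{law} over $y$ if $m+1\leq s\leq T+1$, and from the exceptional scenario otherwise.

\emph{Outcome.} Let $N\leq m$ be the number of high buyers. After round $R$, each buyer has one claim and the guards have none. The auction closes at the price $\eta$. Each high buyer obtains one item and earns $1-\eta$, and all other players earn $0$. Guard $1$ is always high, so $\OPT=m$, whereas
\[
\E[W]\leq\E[N]+m\eta=\frac{Tm/H_m+2m(m-1)}{T+2(m-1)}+m\eta .
\]
Taking $T$ large and then $\Delta P$ small gives the required ratio.

\emph{Equilibrium.} We apply \Cref{block} to each kind of player.
\begin{enumerate}
\item An anchor or a low player always faces an anchor who retains $m$ claims, and earns at most $0$.
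\item A high guard $g$ can only gain by departing no later than the end of stage $g$. If $\tau>g$, guard $\tau$ is high and still retains $m$ claims. If $\tau=g$, the high buyers still retain at least $m$ claims. In both cases guard $g$ earns at most $0$.
\item Consider a high buyer of group $s$. Let $r$ be the number of stages completed at the end of their departure round, so that their demand is at most $k=q_s(r)$. If $\tau>r$, guard $\tau$ retains $m$ claims and the buyer earns at most $0$. If $\tau\leq r$, the buyer earns at most $k(1-\eta)$ because of the anchors. This settles the case $k=1$. If $k\geq2$ and $\tau\leq r$, then $s-r\geq k$ and $r<\overline T$, so the scenario is ordinary and $s-\tau\geq k$. By~\eqref{law},
\[
\Prob(\tau\leq r\mid\text{the buyer is high})\leq\sum_{y=k}^m\pi_y=\frac1k .
\]
The deviation thus yields at most $1-\eta$ in expectation.
\end{enumerate}
The trigger profile is therefore an equilibrium. The last assertion follows from \Cref{upper}.
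\end{proof}

\subsection{Complete information case}
Uncertainty is not needed for the logarithmic growth. In the next construction the threat weakens gradually, and the buyers give up just enough at each step.

\begin{theorem}\label{complete}
Let $\nu=\min(n,m)$. There are an increment, a deterministic profile of linear valuations and a pure Nash equilibrium in prudent strategies such that, as $\nu\to\infty$,
\[
\OPT/W\geq\ln\nu-4\ln\ln\nu-O(1).
\]
\end{theorem}
\begin{proof}
Let $J=\lfloor\nu/\ln^2\nu\rfloor$. For each \emph{level} $\ell\in\{1,\dots,J\}$, there are two guards of unit value $\ell$. For each $j\in\{2,\dots,J\}$, there is a buyer $j$ of unit value $j$. For large $\nu$ this makes at most $n$ players. The remaining players have value $0$ and withdraw in round $1$.

\emph{Quantities.} For $j=J,J-1,\dots,2$ in turn, and $1\leq\ell<j$, define
\[
U_j=m-\sum_{i>j}q_i(j-1),\qquad x_j=\Big\lceil\frac{U_j}{j-1}\Big\rceil,\qquad q_j(\ell)=\max\Big(x_j,\Big\lfloor\frac{U_j}{j-\ell}\Big\rfloor\Big).
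\]
If $U_j\geq0$, then $q_j(\ell)$ is non-decreasing in $\ell$, with $q_j(1)=x_j$ and $q_j(j-1)=U_j$. It follows by downward induction on $j$ that $0\leq U_j\leq m$ and that
\begin{equation}\label{ladder}
\sum_{j>\ell}q_j(\ell)=m\quad(1\leq\ell<J),\qquad(j-\ell)\,q_j(\ell)\leq(j-1)\,x_j .
\end{equation}

\emph{Schedule.} All guards and buyers start from the demand $m$. There are stages $\ell=J,J-1,\dots,2$, of two rounds each. In the first round of stage $\ell$, every buyer $j\geq\ell$ lowers their demand to $q_j(\ell-1)$. In the second round, the guards of level $\ell$ drop to $0$. Thus $R=2(J-1)$, and we take $\Delta P=1/R$, which makes the schedule prudent. Under the trigger profile, the auction closes at the price $1$. Buyer $j$ obtains $x_j$ items and earns $(j-1)x_j$.

\emph{Equilibrium.} Consider a guard of level $\ell$ who departs while they still have claims. Either the other guard of that level retains $m$ claims, or this is the second round of stage $\ell$, and then the buyers $j\geq\ell$ retain $m$ claims by~\eqref{ladder}. By \Cref{block}, the guard earns at most $0$.

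Consider now buyer $j$, and let $\ell$ be the highest level whose guards retain their claims in the departure round. If $j\leq\ell$, the buyer earns at most $0$. If $j>\ell$, they have already lowered their demand to $q_j(\ell)$. By \Cref{block} and~\eqref{ladder}, they earn at most $(j-1)x_j$.

\emph{Welfare.} We have $\OPT=mJ$ and
\[
W=m+\sum_j(j-1)x_j\leq m+J^2+\sum_jU_j .
\]
Since $q_j(\ell)\geq U_j/(j-\ell)-1$, \eqref{ladder} gives $\sum_{j>\ell}U_j/(j-\ell)\leq m+J$. Summing over $\ell$ yields $\sum_jU_jH_{j-1}\leq J(m+J)$. Let $d=\lceil J/\ln^2\nu\rceil$. Using $U_j\leq m$ for $j\leq d$ and $H_{j-1}\geq H_d$ for $j>d$, we obtain
\[
\frac{W}{\OPT}\leq\frac1J+\frac Jm+\frac{d-1}{J}+\frac{1+J/m}{H_d}=\frac1{H_d}+O\Big(\frac1{\ln^2\nu}\Big).
\]
Since $H_d=\ln\nu-4\ln\ln\nu+O(1)$, the result follows.
\end{proof}

Combining \Cref{upper,players,complete}, we obtain the dependence on both parameters.

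\begin{corollary}
As $\nu=\min(n,m)\to\infty$,
\[
\ln\nu-4\ln\ln\nu-O(1)\leq\PoA(n,m)\leq\ln\nu+\ln\ln\nu+O(1).
\]
\end{corollary}

\subsection{Credibility of the threats}
Holding need not be optimal after every history, so the trigger profiles may rely on empty threats. The next theorem, proved in \Cref{appendix}, shows that the same outcomes can be supported without them.

\begin{theorem}\label{credible}
Consider the plain clock with full disclosure, in which only prudent bids are available. The outcome of \Cref{exact} is the outcome of a sequential equilibrium. The outcome of \Cref{complete} is the outcome of a subgame perfect equilibrium.
\end{theorem}

\section{Other auction rules}\label{variants}
\subsection{Unsold items}
In the model of~\cite{source}, round $t\geq0$ has price $p_t=\pinit+t\Delta P$. The auction closes in the first round whose total demand is at most $m$. Each player then buys their last demand at the price $P$ of that round, and $S=m-\sum_ix_i$ items remain unsold. Here a strategy is prudent if it demands $k\geq1$ only at prices at most $a_i(k)$.

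\begin{proposition}\label{unsold}
Under these rules, every prudent equilibrium satisfies
\[
\E[\OPT]\leq H_c\,\E[W]+\E[PS]+nc\,\Delta P .
\]
\end{proposition}

The proof is in \Cref{appendix}. The last term vanishes with the increment, but the term $\E[PS]$ cannot be removed. Indeed, let $c=m$ and take two players with the same linear valuation. It is an equilibrium for both to play SB, and then they leave in the same round and nothing is sold.

\begin{remark}
The eligibility rule is essential. Suppose that demands may increase, and take one item, $\pinit=0$, and three players of values $1$, $1$ and $\eta$. Let only the third player ask for the item in round $0$, and let everybody play SB if the auction continues. This is an equilibrium in prudent strategies. The item is sold, and the welfare is an arbitrarily small fraction $\eta$ of the optimum.
\end{remark}

\subsection{Several categories}
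Suppose now that $L$ categories of $m$ items are sold by $L$ copies of the auction of \Cref{model}, with exit prices and $c=m$. The copies run in parallel and close separately. Eligibility and prudence apply to each category. Valuations are additive across categories and satisfy \Cref{subadd} within each, and there are no budgets.

The categories are then unrelated as far as values are concerned. They are still linked by threats, as in the multimarket collusion of Bernheim and Whinston~\cite{multimarket}, and this link costs a full factor $L$.

\begin{theorem}\label{categories}
In this model, the supremum of $\E[\OPT]/\E[W]$ over all instances and prudent equilibria is $LH_m$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Fix a category, and use in it the deviation of \Cref{freeze}. In the other categories, the player bids as in equilibrium while the announcements are compatible with their equilibrium play, and prudently afterwards. If the claim $(i,k)$ survives in equilibrium, no executed withdrawal changes, so the outcome is the same in all categories. Otherwise the player earns at least $kC_{ik}$ in the fixed category and at least $0$ elsewhere. Hence $k\,\E[C_{ik}]$ is at most the expected total value obtained by player $i$. The proof of \Cref{upper} then bounds the expected optimal welfare of this category by $H_m\E[W]$. We sum over the categories.

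\emph{Lower bound.} Take the players and types of \Cref{exact}, each player having the same unit value in all categories. Run the schedule of that theorem in category $1$, then in category $2$, and so on. Demands in a category stay at $m$ until its turn comes. In every category but the last, add a final round in which all buyers drop to $0$. Let $R$ be the total length of this schedule, and define $\eta$ and the low value from $R$ as before. A disagreement in any category makes everybody hold in all categories.

Each high buyer again obtains a single item and earns $1-\eta$. Thus $\OPT=Lm$ and $\E[W]\leq\E[N]+Lm\eta$, and the ratio can be made arbitrarily close to $LH_m$.

The previous arguments for anchors, low players and guards apply in each category. A high buyer who departs has no claims in the categories whose turn is over. They earn at most $0$ in those whose turn has not come, because guard $1$ is high and retains $m$ claims there. In the current category they earn at most $1-\eta$ in expectation, as before. So the profile is an equilibrium.
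\end{proof}

\section{Conclusion}
For prudent subadditive bidders, the clock auction with exit prices retains a fraction $1/H_m$ of the optimal liquid welfare in every equilibrium, and no larger fraction can be guaranteed. The rules have distinct roles. The eligibility rule is what makes a guarantee possible, the announcements are responsible for the logarithm, and caps on demand improve the factor.

Some questions remain. Our upper bounds cover every equilibrium refinement, but we have proved the lower bounds sequentially rational only under full disclosure. We do not know whether they remain so under aggregate disclosure. The exact value $H_m$ is approached with correlated types, and the worst case for independent types is only determined up to $O(\ln\ln m)$. Finally, our results bound the welfare of equilibria without characterizing them, and they do not decide whether the optimal response computed in~\cite{source} is itself an equilibrium strategy.

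\section{Appendix}\label{appendix}

\subsection{Proof of \Cref{cover}}
\begin{proof}
We omit the index $i$. Suppose first that $y\leq K$, and choose $j\leq K$ with $w(j)=ja(K)$. By subadditivity and monotonicity,
\[
w(y)\leq\lceil y/j\rceil\,w(j)\leq(y+K-1)\,a(K).
\]
For $y>K$, we argue by induction. Choose $1\leq j\leq y$ with $w(j)=ja(y)$. Since $a$ is non-increasing,
\[
w(y)\leq w(y-j)+ja(y)\leq w(y-j)+\sum_{k=y-j+1}^ya(\max(k,K)),
\]
and we apply the statement to $y-j$.
\end{proof}

\subsection{Proof of \Cref{partition}}
\begin{proof}
Call a vector \emph{$m$-packable} if it is a non-negative combination of the count vectors $(N_y)_y$ of partitions of $m$. A non-zero vector is $m$-packable if and only if it is proportional to the expected count vector of a random partition of $m$. Let $I_j$ be the indicator vector of the sizes $1,\dots,j$. We show that $I_j$ is $m$-packable for $0\leq j\leq m$, by induction on $m$ and then on $j$. The case $j=0$ is trivial.
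\begin{enumerate}
\item If $1\leq j\leq m/2$, then $I_j$ is $j$-packable and $(m-j)$-packable. The union of the two corresponding random partitions shows that it is $m$-packable.
\item If $m/2<j<m$, take the partitions $\{y,m-y\}$ for $m-j\leq y\leq j$, each with coefficient $1/2$. Their count vectors add up to $I_j-I_{m-j-1}$, and $I_{m-j-1}$ is $m$-packable by induction.
\item If $j=m$, add the partition $\{m\}$ to $I_{m-1}$.
\end{enumerate}
Since $\pi_1\geq\dots\geq\pi_{m-1}$, the vector $\pi$ is a non-negative combination of $I_1,\dots,I_{m-1}$ and of the count vector of $\{m\}$. So some random partition has $\E[N_y]$ proportional to $\pi_y$. The identity $\sum_yyN_y=m$ fixes the constant at $m/H_m$.
\end{proof}

\subsection{Proof of \Cref{credible}}
The games considered here are finite. It therefore suffices to check deviations in a single round, provided the beliefs are consistent~\cite{oneshot}. The punishments use the immediate efficient division of the market studied in~\cite{grimm,riedel}, with ties broken against the deviator.

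Order the players by non-increasing unit value. For a vector $\mathbf{k}$ of demands, let
\[
y_i(\mathbf{k})=\min\Big(k_i,\Big(m-\sum_{j\text{ before }i}k_j\Big)^+\Big).
\]
In the \emph{settlement} for this order, player $i$ bids $y_i(\mathbf{k})$ in round $t$ if $z_i\geq p_t$, and $0$ otherwise, where $\mathbf{k}$ is the vector of the previous demands. A settlement is \emph{against} a player if they come last among the players of their unit value.

\begin{lemma}\label{settle}
Suppose that, at the start of round $t$, the unit values of the players with live claims are commonly known. Then any settlement is subgame perfect from that point. It closes the auction in round $t$ and gives player $i$ the utility $y_i(\mathbf{k})(z_i-p_{t-1})$.
\end{lemma}
\begin{proof}
Call a player \emph{active} if $z_i\geq p_t$. By prudence, an inactive player with live claims has $z_i=p_{t-1}$. Such a player has no choice and earns $0$.

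If the active players have at most $m$ claims, the auction closes in round $t$ whatever they do. They come first in the order, so each is told to keep all their claims, which is optimal.

Otherwise, the bids $y_i(\mathbf{k})$ of the active players add up to $m$, and the auction closes with this allocation. If player $i$ bids less, it still closes and they obtain at most $y_i(\mathbf{k})$ items. If they bid more, which requires $y_i(\mathbf{k})<k_i$, the new demands give the same value of $y_i$. They then earn $y_i(\mathbf{k})(z_i-p_t)$, which is no better.
\end{proof}

\begin{proof}[Proof for the instance of \Cref{complete}]
We use the schedule, the settlements, and a third regime, the \emph{war at level $\ell$}. It starts with both guards of level $\ell$ demanding $m$. Everybody holds as long as $p_t\leq\ell$, and a fixed settlement starts in the first round with $p_t>\ell$. If exactly one guard of level $\ell$ lowers their demand before then, play switches to a settlement against that guard. If both do, it switches to any settlement. Other deviations are ignored.

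Holding is optimal during a war. A guard of level $\ell$ earns $0$ in any case, since after a deviation the other guard has $m$ claims and priority. Any other player $i$ cannot prevent the price from reaching $\ell$. They earn $y_i(\mathbf{k})(z_i-\ell)^+$, where $\mathbf{k}$ is the vector of demands at the end of the war, and this is non-decreasing in their own demand.

The players start by following the schedule, which is followed by the war at level $1$. This gives the required outcome. If a single buyer departs, a war starts at the highest level whose guards remain. If a single guard departs, a settlement against that guard starts. After any other departure, any settlement starts.

As shown in the proof of \Cref{complete}, a departing guard faces $m$ claims of unit value at least their own, so they earn $0$. A departing buyer $j$ who starts a war at level $\ell$ earns $0$ if $j\leq\ell$, and at most $(j-\ell)q_j(\ell)\leq(j-1)x_j$ otherwise. So the profile is subgame perfect.
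\end{proof}

\begin{proof}[Proof for the instance of \Cref{exact}]
Call a public history of at most $R$ rounds \emph{regular} if, in each of its rounds, at most one player disobeyed the following prescription. After a regular history, the players follow the schedule if nobody has disobeyed yet and the schedule is not over. Otherwise they hold.

If the history of the first $R$ rounds is regular, a settlement starts in round $R+2$, whatever happens in round $R+1$. It is against the first player who disobeyed, if there is one. Low players cannot retain a claim at the price $p_{R+1}=\eta$. So in round $R+2$ every player with live claims is commonly known to be an anchor or high, and \Cref{settle} applies.

In rounds $1,\dots,R$, neither the available bids nor the prescriptions depend on the types. We use trembles that do not depend on the types either. After a regular history, or a history that has just become irregular, each belief is then the prior conditioned on the player's own type. In the second case, the continuation is a finite game with this prior. We select in it any sequential equilibrium, together with its trembles~\cite{kreps}. This defines a consistent assessment, whose outcome is that of \Cref{exact}.

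It remains to check a single deviation after a regular history. If it occurs in a round $t\leq R$, the history stays regular. In all cases at least two of the $R+3$ anchors still demand $m$ after round $R+1$, so the auction reaches the settlement. Anchors and low players therefore earn $0$. A high player $i$ earns $(1-\eta)y_i(\mathbf{k})$, where $\mathbf{k}$ is the vector of demands in round $R+1$.

When holding is prescribed, a deviation does not change the order of the settlement. Since $y_i$ is non-decreasing in $k_i$, holding is optimal. When the schedule is prescribed, a deviating high player comes last among the high players. They earn $0$ if their high opponents retain at least $m$ claims, and at most $1-\eta$ per claim otherwise. These are the bounds used in the proof of \Cref{exact}, so the deviation is not profitable.
\end{proof}

\subsection{Proof of \Cref{unsold}}
\begin{proof}
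Give the claim $(i,k)$ the weight $\max(a_i(k),\pinit)$. Starting from the set $A_0$ of all claims, list the withdrawals round by round, each player withdrawing from the top. For a withdrawn claim $(i,k)$, let $A$ be the set of live claims just before it in this list. Put $\theta_{ik}=\theta(A)$ if $|A|>m$, and $\theta_{ik}=P$ otherwise. The second case concerns exactly the last $S$ withdrawals. Define
\[
C_{ik}=a_i(k)\quad\text{if }k\leq x_i,\qquad C_{ik}=\big(a_i(k)-\theta_{ik}-\Delta P\big)^+\quad\text{if }k>x_i .
\]

Consider the following deviation. From the first round $t$ in which $\sigma_i$ would demand less than $k$, player $i$ demands $k$ as long as the price is at most $a_i(k)$, and then $0$. The outcome is unchanged if $x_i\geq k$. If $x_i<k$, every claim retained from round $t$ on belongs to $A$, and there are two cases.
\begin{enumerate}
\item If $|A|\leq m$, the auction closes in round $t$, at the price $P=\theta_{ik}$.
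\item If $|A|>m$, every claim of $A$ has weight at least $p_t-\Delta P$, so $p_t\leq\theta_{ik}+\Delta P$. At a price above $\theta_{ik}$, at most $m$ claims of $A$ can be retained. So the auction closes at a price at most $\theta_{ik}+\Delta P$.
\end{enumerate}
In both cases, if $C_{ik}>0$, the deviator obtains $k$ items at a price at most $\theta_{ik}+\Delta P$. Their utility is non-negative in any event. The computation of \Cref{freeze}, with $\theta_{ik}+\Delta P$ in place of $\theta$, gives $k\,\E[C_{ik}]\leq\E[w_i(x_i)]$.

Let $\Phi(A)$ be the sum of the $\min(m,|A|)$ largest weights in $A$. By \Cref{cover}, $\Phi(A_0)\geq\OPT$. Since $\theta_{ik}\geq\pinit$, a withdrawal lowers $\Phi$ by at most $C_{ik}+\Delta P$ if $|A|>m$, and by at most $P+C_{ik}+\Delta P$ otherwise. A surviving claim has weight $a_i(k)=C_{ik}$. Hence
\[
\OPT\leq\sum_{i,k}C_{ik}+PS+nc\,\Delta P,
\]
and we take expectations.
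\end{proof}

\end{document}
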